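# Minimax Regret Bounds for Reinforcement Learning with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a learner must remember to have small regret in a finite-horizon MDP whose transitions and rewards do not depend on the step. With $S$ states, $A$ actions and horizon $H$, UCBVI keeps a model of size $S^2A$ and a Q-table of size $SAH$. We give an online algorithm that keeps neither. For any $m\le H$ it uses $\tilde O(SAm)$ bits, and its regret over $T$ steps is $\tilde O(T/m+H^3SAm^3)$. Conversely, every learner with $Sm$ bits has regret $\tilde\Omega(T/m)$ until $m$ comes within a logarithmic factor of $\min(S,H)$. Just above this threshold the unconstrained minimax rate $\sqrt{HSAT}$ is attainable. For bounded $A$ and polynomially large $T$, this determines the minimax regret at every memory size, up to logarithmic factors. The algorithm combines a randomly shifted clock with an exploration scheme that needs neither a model nor an optimistic value table.

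## 1 Introduction

An agent that learns to control an unknown Markov decision process (MDP) has to summarize its experience as it goes. When the size of this summary is unrestricted, the cost of learning is well understood. For episodic MDPs with the same dynamics at every step, the UCBVI algorithm of Azar et al. (2017) has regret $\tilde O(\sqrt{HSAT})$ for large $T$, and this rate is optimal (Jaksch et al., 2010; Domingues et al., 2021).

Azar et al. explain their gain by counting dimensions. At a given state-action pair the transition law has $S$ coordinates, but a confidence interval is needed only for a single Q-value. For storage the count is less clear. That Q-value changes with the step, so it consists of $H$ numbers, and all of them are generated by the same $S$ probabilities. How many numbers per pair does a learner really need, and what regret is possible with fewer?

Earlier work keeps one of the two objects in full. Refinements of UCBVI reduce its lower-order term and retain the model (Zhang et al., 2021; Lee and Oh, 2025). Model-free methods retain the table (Jin et al., 2018; Zhang et al., 2020; Li et al., 2021). They treat the steps as unrelated, so their best leading term is $\sqrt{H^2SAT}$. In discounted and average-reward problems, where a stationary policy is optimal, Chen, Lu and Zhang (2026) reach the optimal sample complexity with a generative model in $\tilde O(SA)$ space. Chatterjee and Ibsen-Jensen (2012) bound the size of the step counter needed by a finite-horizon strategy in a known MDP. Even a short description of a good policy would not settle our question: parities have short descriptions, yet learning them in comparable space takes exponentially many samples (Raz, 2016).

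We show that there is no such obstacle here. For bounded $A$ and polynomially large $T$, the minimax regret with $M\ge S$ bits is $\tilde\Theta(TS/M)$ until $M$ reaches about $S\min(S,H)$, and there it drops to $\sqrt{HSAT}$. A fixed regret per step can therefore be achieved with memory that depends only logarithmically on the horizon. Sublinear regret requires as much memory as the model or the table, whichever is smaller. To our knowledge this trade-off has not been determined before.

The main algorithm has two ingredients.

- **A blurred clock.** A random delay makes the occupancy measure of any policy close to a nonnegative combination of about $m$ fixed bumps in time. Each state then only has to compete with one specialist per bump and action. Smoothing by shifts is in the spirit of Krylov (2000). Running an online learner in each state follows Even-Dar et al. (2009). Our update combines specialists (Freund et al., 1997) with the Prod rule (Cesa-Bianchi et al., 2007).
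- **Exploration by survey.** In each round the learner finds out where its current policy can collect data, and it treats all other places optimistically, as in R-max (Brafman and Tennenholtz, 2002). Since the dynamics are stationary, it may reset its clock during an episode. It thus tracks $Sm$ places instead of $SH$.

The results have limitations. The upper and lower bounds on memory differ by a factor of $A$. The regret bounds hold in expectation and match only when $T$ is polynomially large. Initial states are either independent and identically distributed or fixed in advance; we do not treat initial states chosen adaptively.

## 2 Problem formulation

**Markov decision problems.** An MDP is a tuple $\langle\mathcal S,\mathcal A,P,R,H\rangle$. Episode $k\in[K]$ starts at $x_{k,1}$. At step $h\in[H]$ the learner picks $a_{k,h}$, earns $R(x_{k,h},a_{k,h})$ and observes $x_{k,h+1}\sim P(\cdot|x_{k,h},a_{k,h})$. Let $V_h^\pi$ be the expected reward of steps $h,\dots,H$ under a policy $\pi$, and let $V^*_h=\max_\pi V_h^\pi$. We write $(PV)(x,a)=\sum_yP(y|x,a)V(y)$, and $\nu V=\sum_x\nu(x)V(x)$ for a distribution $\nu$.

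**Assumption 1.** There are $S$ states and $A\ge2$ actions. Neither $P$ nor $R$ depends on the step. The reward is deterministic, known and in $[0,1]$. Except in Theorem 4, initial states are drawn independently from an unknown law $\nu$.

We put $T=KH$ and $L=\ln(2SAT)$, and define
$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\Big[V_1^*(x_{k,1})-\sum_{h=1}^HR(x_{k,h},a_{k,h})\Big].$$
The letter $C$ denotes absolute constants. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $L$.

**Bounded memory.** An *$M$-bit learner* carries a string of $M$ bits from each step to the next. It chooses its action from this string, the current state, the pair $(k,h)$ and fresh randomness. It rewrites the string after seeing the transition. Its rules may depend on $S,A,H,K$ and $R$.

In the upper bounds we assume that rewards are multiples of $1/T$. Rounding them down changes the regret by at most one.

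## 3 Learning with a blurred clock

Fix $m\in[H]$, and set $\ell=\lceil H/m\rceil$ and $r=\lceil\log_2(2H^2)\rceil$. Let $\psi$ be the law of a sum of $r$ independent uniform variables on $\{0,\dots,4\ell-1\}$. The bumps
$$\phi_j(u)=\ell\,\psi(u-j\ell),\qquad j\in\mathbb Z,$$
satisfy $\sum_j\phi_j(u)=1$, $\sum_u\phi_j(u)=\ell$ and $\phi_j\le1/4$. Let $\mathcal J$ index the bumps whose support meets $[H]$, so that $|\mathcal J|\le m+4r$. Nonnegative weights $w(x,j,a)$ with $j\in\mathcal J$ define a policy
$$\pi^w_u(a|x)\ \propto\ \sum_j\phi_j(u)\,w(x,j,a),\qquad u\in[H].\tag{1}$$
We take it to be uniform if the right side vanishes for every $a$.

An *ordinary episode* draws a delay $\zeta=\ell+X+X'$, where $X,X'\sim\psi$ are independent. At step $h$ its *clock* reads $u=h+\zeta$, and it acts by $\pi^w_u$. Once $u>H$ it acts arbitrarily.

Block $b$ is the set $\{(b-1)\ell+1,\dots,b\ell\}$. An episode visits the *cell* $(x,b)$ when it is at $x$ with a clock value $u\le H$ in block $b$. There are at most $Sm$ cells.

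> **Algorithm 1: BLUR.** Let $\tau=\lceil6L\rceil$, $N=\tau Sm^2$ and $\eta=1/(4rHm)$. Start with $w\equiv1$ and repeat the following round, in which $\pi=\pi^w$.
>
> 1. *Survey.* Give each cell a counter set to zero, and play $N$ ordinary episodes. In each one, increment the counter of the first visited cell whose counter is below $\tau$, if there is such a cell. A cell is *known* if its counter reaches $\tau$.
> 2. *Probing.* Mark the known cells as pending and play $N$ more episodes. Each is ordinary until it first visits a pending cell $(x,b)$. It then unmarks that cell and spends the rest of the episode on one probe:
>    - Reset the clock to a uniform point $\hat u$ of block $b$, play a uniform action $\hat a$, and then follow $\pi$.
>    - Add up the rewards from the reset until the clock passes $H$. On meeting a cell that is not known, at clock $u$, add $H-u+1$ and stop adding.
>    - Store $(\hat u,\hat a,Y)$, where $Y$ is the sum divided by $H$. If $\hat u>H$, then $Y=0$.
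> 3. *Update.* Summing over the probes stored in the cells of $x$, let
> $$g(x,j,a)=\sum\phi_j(\hat u)\,Y\,\big(\mathbb I\{a=\hat a\}-\pi_{\hat u}(\hat a|x)\big).$$
> Add $\ln(1+\eta g)$ to $\ln w$, and round down to a multiple of $1/K$.

Since $\zeta\ge\ell$, a reset at step $h$ has $\hat u>h$. The real episode is therefore long enough to finish the probe.

Our second algorithm is for budgets that hold a full table. It adapts the reference-advantage decomposition and the stages of Zhang et al. (2020), so that each transition updates the reference term at all $H$ steps. For a sequence $X_1,X_2,\dots$ with $X_0=0$, and an interval $J$ of indices, put
$$\mathrm{wid}_\lambda(J)=\frac\lambda H\sum_{i\in J}(X_i-X_{i-1})^2+\frac{4HL}\lambda .$$

> **Algorithm 2: PooledQ.** Let $\lambda=\min\{1/2,\sqrt{SAL^3/K}\}$ and $\lambda'=1/2304$. Set $Q_{0,h}=H-h+1$, $V_{k,h}=\max_aQ_{k,h}$ and $V_{k,H+1}=0$.
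>
> Whenever $k$ is a power of two, start an *epoch*: freeze $\bar V=V_{k-1}$ and clear all statistics. Within the epoch, each pair $z=(x,a)$ and step $h$ has two sequences.
>
> - The *pooled* sequence receives $\bar V_{h+1}(y)$ after each transition $z\to y$ at any step. With $J$ the whole sequence, let $U=\min\{H,(\sum_JX_i+\mathrm{wid}_\lambda(J))/|J|\}$. If $J$ is empty, let $U=H$.
> - The *local* sequence receives $(\bar V_{h+1}-V_{k,h+1})(y)$ after a transition $z\to y$ at step $h$ of episode $k$. It is cut into stages, where a stage that begins after $n$ terms has length $\lfloor n/(24H)\rfloor+1$. With $J$ the last completed stage, let $D=\max\{0,(\sum_JX_i-\mathrm{wid}_{\lambda'}(J))/|J|\}$. If no stage is complete, let $D=0$.
>
> In episode $k$, act greedily with respect to $Q_{k,h}(z)=\min\{Q_{k-1,h}(z),[R(z)+U-D]\}$. Here $[\cdot]$ rounds up to a nonnegative multiple of $1/T$.

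Each sequence is represented by a constant number of running sums and by its last term.

## 4 Main results

**Theorem 1 (Regret bound for BLUR).** For every $m\in[H]$, BLUR uses $O(SA(m+L)L)$ bits and satisfies
$$\mathrm{Regret}(K)\le C\Big(\frac{LT}m+H^3SAm^3L^3\Big).$$

The first term dominates, up to logarithms, when $T\ge H^3SAm^4$. The next result shows that this term is unavoidable.

**Theorem 2 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $m$ be an integer with $2\le m\le cH$ and $m\ln m\le cS$, and let $M\le cSm$. For every $K$ and every $M$-bit learner there is an MDP with a fixed initial state on which
$$\mathrm{Regret}(K)\ge\frac{cT}{m\ln m}.$$
This holds even if memory is unlimited within each episode.

**Theorem 3 (Regret bound for PooledQ).** PooledQ uses $O(SAHL)$ bits and satisfies
$$\mathrm{Regret}(K)\le C\big(\sqrt{HSATL^3}+H^3SAL^3\big).$$

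When $S<H$ it is cheaper to store the model. Theorem 1 of Lee and Oh (2025) states that their algorithm EQO has regret $\tilde O(\sqrt{HSAT}+HS^2A)$ with probability $1-1/T$. Its policy is a function of the transition counts, so it is an $O(S^2AL)$-bit learner. Together these results give the whole trade-off.

**Corollary.** Let $A$ be bounded and $T\ge H^7S$. The minimax regret of $M$-bit learners is
$$\begin{cases}\tilde\Theta(TS/M)&\text{if }\ S\le M\le S\min(S,H)/(CL),\\[2pt] \tilde O(\sqrt{HSAT})&\text{if }\ M\ge CL\,SA\min(S,H).\end{cases}$$

For the first line, apply Theorem 2 with $m=\lceil M/(cS)\rceil$ and Theorem 1 with $m=\lfloor M/(CSAL)\rfloor$. If the latter value is below $L$, the trivial bound $T$ suffices. The second line follows from Theorem 3 when $H\le S$, and from EQO otherwise.

### Computational efficiency

At most $4r$ bumps are nonzero at any clock value, and $\psi$ has an inclusion-exclusion formula with $O(r)$ terms. BLUR therefore takes $\tilde O(A)$ operations per step and $\tilde O(SAm)$ per update. Its working space is of the same order as its stored string, up to logarithms.

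### Arbitrary initial states

Azar et al. let the initial state vary arbitrarily. This is a real difficulty for a small learner, because training on one initial state can overwrite what was learned for another. The rate nevertheless survives.

**Theorem 4.** Suppose the initial states form an arbitrary unknown sequence fixed in advance. For every $m\in[H]$ there is an $\tilde O(SAm)$-bit learner with
$$\mathrm{Regret}(K)\le CL^2T/m+\mathrm{poly}(S,A,H,L).$$

## 5 Proof sketch

We outline the two main arguments. The appendix contains complete proofs of all four theorems.

### 5.1 Sketch proof of Theorem 1

The loss of a policy is the sum of its advantages, weighted by the occupancy of the optimal policy (Kakade and Langford, 2002). Controlling each advantage separately would take $SAH$ numbers.

Delaying the optimal policy by $\zeta$ costs at most $\zeta$ in reward. It also makes the weights a nonnegative combination of the bumps, up to a negligible error. So it suffices that each bump-weighted advantage be small on average over the rounds. The update ensures this, because it never increases the total weight at a state. We never need the value functions themselves to be smooth in time.

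A probe samples the advantage at a uniform clock value in its block. This is the weighting that the bumps require, however irregular the actual arrival times are. In a cell that is not known, the optimistic value is the largest possible, so no advantage there is positive. The survey ensures that the current policy rarely meets such a cell.

### 5.2 Sketch proof of Theorem 2

We build $m$ exits. Exit $j$ is profitable only when about $jH/m$ steps remain, and it then pays about $H/(m\ln m)$. Each exit is a mixture of $O(\ln m)$ noisy cycles with dyadic periods. The exits share these cycles, so they need only $O(m\ln m)$ states in total.

In each of $S/2$ further states, a hidden bit determines which action gives a chance of reaching exit $j$. An episode offers about $m$ attempts, and each reaches the currently profitable exit with probability $1/m$ if the action is right. A learner that cannot store a constant fraction of the $Sm/2$ bits therefore loses a constant fraction of the profit.

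## 6 Conclusion

With step-independent dynamics and bounded $A$, storing $m$ numbers per state-action pair yields regret about $T/m$, and no learner does better until $m$ reaches about $\min(S,H)$. At that point the rate of UCBVI becomes attainable.

We have not proved that $\tilde O(\sqrt{HSAT}+T/m)$ is achievable for every $T$. This would identify the memory needed for minimax regret in short runs as well. The factor $A$ in memory and adaptively chosen initial states are also not settled here.

# Appendices

## A Table of notation

| Symbol | Meaning |
|---|---|
| $\ell,\ \zeta$ | block length and random delay |
| $\mathcal K$ | set of known cells in a round |
| $\varepsilon$ | probability, given the survey, that a fresh ordinary episode visits a cell outside $\mathcal K$ |
| $\mu_h(x,a),\ v(\mu)$ | occupancy of a policy and its expected return |
| $\rho^\mu(x,j,a)$ | $\sum_h\mu_h(x,a)\,\ell\,\psi(j\ell-\ell-h)$, for $j\in\mathcal J$ |
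| $\Psi G(x,j,a)$ | $\sum_{u\in[H]}\psi(u-j\ell)\,G_u(x,a)$ |

## B High probability events

### B.1 Survey and probing

**Lemma 1.** In each round of BLUR, conditionally on the past:

(a) $\mathbb E\varepsilon\le1/m$;

(b) every known cell is probed, except with probability $2Sme^{-2L}$.

*Proof.* Let $\mathcal K_t$ be the set of cells whose counter equals $\tau$ before survey episode $t$. Let $q_t(\kappa)$ be the probability that $\kappa$ is the first cell outside $\mathcal K_t$ visited by an ordinary episode. This is the conditional probability that the counter of $\kappa$ is incremented in episode $t$.

(a) Since $\mathcal K_t\subseteq\mathcal K$, we have $\varepsilon\le\sum_\kappa q_t(\kappa)$ for every $t$. There are at most $\tau Sm$ increments, so $N\,\mathbb E\varepsilon\le\tau Sm$.

(b) Let $n_t(\kappa)$ be the counter after $t$ episodes. The process $\exp\big(n_t(\kappa)-(e-1)\sum_{s\le t}q_s(\kappa)\big)$ is a supermartingale. Hence
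$$\Pr\Big(\kappa\in\mathcal K,\ \sum_tq_t(\kappa)\le\tau/3\Big)\le e^{-\tau/3}.$$

Condition on a survey for which this event occurs for no cell. Let $\mathcal D_t$ be the set of cells probed before probing episode $t$. It suffices to show that $\mathcal K_t\subseteq\mathcal D_t$ for all $t\le N+1$.

Suppose the inclusion first fails at $t^*+1$, because of a cell $\kappa$. Then $t^*$ is the survey episode in which $\kappa$ became known. For all $t\le t^*$, the cell $\kappa$ is pending and no cell of $\mathcal K_t$ is pending. In that situation probing episode $t$ probes $\kappa$ with conditional probability at least $q_t(\kappa)$. The probability that $\kappa$ causes the first failure is therefore at most $\exp(-\sum_{t\le t^*}q_t(\kappa))\le e^{-\tau/3}$, as $q_t(\kappa)=0$ for $t>t^*$.

Sum both bounds over the cells and use $\tau\ge6L$. ∎

We analyze an idealized BLUR in which any known cell left unprobed receives an independent probe for free. Over at most $K$ rounds the two versions agree except with probability $2SmKe^{-2L}\le1/T$. Their regrets thus differ by at most one.

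Given the survey, define $\tilde V_u=0$ for $u>H$. For $u\le H$ define
$$\tilde Q_u=R+P\tilde V_{u+1},\qquad \tilde V_u(x)=\begin{cases}\sum_a\pi_u(a|x)\tilde Q_u(x,a)&\text{in a known cell},\\ H-u+1&\text{otherwise.}\end{cases}$$
Let $\tilde G_u=\tilde Q_u-\tilde V_u$ in known cells and $\tilde G_u=0$ elsewhere. Since $0\le\tilde Q_u\le H-u+1$, we have everywhere
$$R+P\tilde V_{u+1}-\tilde V_u\le\tilde G_u,\qquad|\tilde G_u|\le H.\tag{2}$$
By the Markov property, a probe at $x$ with $\hat u\le H$ satisfies $\mathbb E[Y\mid\text{survey},\hat u,\hat a]=\tilde Q_{\hat u}(x,\hat a)/H$.

### B.2 Confidence intervals

**Lemma 2.** Let $X_i\in[0,H]$ be adapted, with nondecreasing conditional means $d_i$ and conditional variances $\sigma_i^2$. Fix $\lambda\in(0,1/2]$, an interval $J$ and an integer $n$. Except with probability $3e^{-4L}$,
$$\Big|\sum_{J}(X_i-d_i)\Big|\le\mathrm{wid}_\lambda(J),\qquad\sum_{i\le n}(X_i-X_{i-1})^2\le12\sum_{i\le n}\sigma_i^2+28H^2L.\tag{3}$$

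*Proof.* Put $y_i=\pm\lambda(X_i-X_{i-1})/H\ge-1/2$. In this range $e^{y-y^2}\le1+y$. Hence $\exp\sum(\pm\lambda(X_i-d_i)/H-y_i^2)$ is a supermartingale, and Markov's inequality gives the first bound.

The inequality $e^y\le1+2y$ on $[0,1]$ gives in the same way $\sum(X_i-d_i)^2\le2\sum\sigma_i^2+4H^2L$. Monotonicity gives $\sum_{i\ge2}(d_i-d_{i-1})^2\le H^2$. Therefore $\sum(X_i-X_{i-1})^2\le4H^2+6\sum(X_i-d_i)^2$, and the second bound follows. ∎

Both sequences of PooledQ have nondecreasing conditional means, because $V_k$ is nonincreasing in $k$. Let $K'$ be the largest $k\le K$ such that (3) holds for all intervals and prefixes observed before episode $k$. The event $\{k\le K'\}$ is determined before episode $k$. There are at most $2SAT$ sequences, so $\Pr(K'<K)\le6SAT^3e^{-4L}\le1/T$.

## C Proof of the regret bounds

### C.1 Proof of Theorem 1

**Lemma 3.** Let $X,X'\sim\psi$ be independent. For each residue $s$, conditioning on $X\equiv s\pmod\ell$ changes the law of $X+X'$ by at most $2^{-r}$ in total variation.

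*Proof.* Write $(X,X')$ as a sum of $r$ independent uniform points of $\{0,\dots,4\ell-1\}^2$. Partition each antidiagonal of this square into segments of $\ell$ consecutive points and fewer than $\ell$ singletons. The singletons account for fewer than $8\ell^2$ of the $16\ell^2$ points. So the event $E$ that at least one of the $r$ points lies in a segment has probability at least $1-2^{-r}$.

Condition on the parts containing the $r$ points. This determines $X+X'$, and on $E$ it leaves $X$ uniform modulo $\ell$. Since $\Pr(X\equiv s)=1/\ell$, we obtain
$$\Pr(X+X'=t\mid X\equiv s)\ge\Pr(X+X'=t,\ E).$$
Both laws thus dominate a common measure of mass $\Pr(E)$. ∎

**Lemma 4.** Let $\mu$ be the occupancy of any policy from any initial law $\nu$. Let $V_u\ge0$, with $V_u=0$ for $u>H$. Suppose that $R+PV_{u+1}-V_u\le G_u$ and $|G_u|\le H$ for $u\in[H]$. Then $\|\rho^\mu\|_1\le H$ and
$$v(\mu)-\mathbb E_\zeta\,\nu V_{1+\zeta}\le\mathbb E\zeta+1+\langle\rho^\mu,\Psi G\rangle.$$

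*Proof.* Set $G_u=0$ outside $[H]$. Fix $\zeta$ and sum the hypothesis at $u=h+\zeta$ along the first $H-\zeta$ steps of the policy. The values telescope, and the omitted steps earn at most $\zeta$. Hence
$$v(\mu)-\zeta-\nu V_{1+\zeta}\le\sum_{h,x,a}\mu_h(x,a)G_{h+\zeta}(x,a).$$
This also holds when $\zeta\ge H$, since the left side is then nonpositive and the right side is zero.

Average over $\zeta$. In the term with index $h$, replace the law of $h+\zeta$ by its law given $X\equiv-h\pmod\ell$. By Lemma 3 the total error is at most $2H^22^{-r}\le1$. The conditional law is
$$u\mapsto\sum_j\ell\,\psi(j\ell-\ell-h)\,\psi(u-j\ell),$$
whose coefficients sum to one. Terms with $j\notin\mathcal J$ vanish on $[H]$. Both claims follow. ∎

**Lemma 5.** Let $\tilde G^i$ be the function $\tilde G$ of round $i$. For every $I\le K$ and every $(x,j,a)$,
$$\mathbb E\sum_{i\le I}\Psi\tilde G^i(x,j,a)\le CH^2AmL^2+I/m.$$

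*Proof.* The support of $\phi_j$ meets at most $4r+1$ blocks. Summing over the probes at $x$, we get $|g|\le\sum\phi_j(\hat u)\le2r$. In particular $\eta|g|\le1/2$.

By (1), each probe contributes zero to $\sum_{j,a}w(x,j,a)g(x,j,a)$. So the total weight at $x$ never increases, and $w\le|\mathcal J|A$ throughout. Using $\ln(1+y)\ge y-y^2$ and allowing for the rounding,
$$\sum_{i\le I}(\eta g_i-\eta^2g_i^2)\le\ln(|\mathcal J|A)+1\le CL.\tag{4}$$

Averaging over $\hat u$, $\hat a$ and $Y$ gives
$$\mathbb E[g\mid\text{survey}]=\frac1{\ell AH}\sum_{u\in[H]}\phi_j(u)\tilde G_u(x,a)=\frac{\Psi\tilde G(x,j,a)}{AH}.$$
By Cauchy–Schwarz,
$$g^2\le2r\sum\phi_j(\hat u)\big(\mathbb I\{a=\hat a\}-\pi_{\hat u}(\hat a|x)\big)^2.$$
Given $\hat u$, the squared factor has mean at most $2/A$. Also $\mathbb E\sum\phi_j(\hat u)\le1$. Thus $\mathbb Eg^2\le4r/A$.

Take expectations in (4) and multiply by $AH/\eta$. The resulting bound is $CLAH/\eta+4r\eta HI$, which is the claim because $r\le CL$. ∎

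*Proof of Theorem 1.* Let $I=\lceil K/(2N)\rceil$. Completing the last round can only increase the regret. Let $v_i$ be the expected return of an ordinary episode in round $i$. The optimistic return differs from the true return up to clock $H$ only if the episode visits a cell outside $\mathcal K$. Hence
$$v_i\ge\mathbb E_\zeta\,\nu\tilde V_{1+\zeta}-H\varepsilon.$$

Apply Lemma 4 to an optimal policy, using (2). The vector $\rho^\mu$ is nonnegative and deterministic, with mass at most $H$. Lemmas 1(a) and 5 then give
$$\mathbb E\sum_{i\le I}(\nu V_1^*-v_i)\le I\Big(\mathbb E\zeta+1+\frac{2H}m\Big)+CH^3AmL^2\le\frac{CILH}m+CH^3AmL^2.$$
Here we used $\mathbb E\zeta\le(4r+1)\ell$.

A round consists of $2N$ episodes. At most $Sm$ of them are diverted by a probe, at an extra cost of at most $HSm\le NH/m$. Multiply the last display by $2N\le CLSm^2$, add these costs, and use $2NI\le K+2N$. This proves the regret bound.

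Each $\ln w$ is a multiple of $1/K$ of size $O(K+L)$, so it takes $O(L)$ bits. Each cell also takes $O(L)$ bits. ∎

### C.2 Proof of Theorem 2

In this subsection put
$$\ell=\Big\lfloor\frac H{m+4}\Big\rfloor,\qquad r=\lceil\log_2(12m)\rceil,\qquad\Delta=\frac{\ell}{8\pi r}.$$
Then $\ell\ge1$, $H\le6m\ell\le2^{r-1}\ell$ and $r\le3m$.

**Lemma 6.** There is a Markov chain with $O(m\ln m)$ states, rewards in $[0,1]$ and $m$ entrance laws with the following property. Let $F_j(t)$ be the expected sum of $R-\frac12$ over $t$ steps from entrance $j$. For $0\le t\le H$:

- $F_j(t)\le\Delta$;
- $F_j(t)\le0$ if $|t-j\ell|\ge\ell/2$;
- $F_j(t)\ge\Delta/4$ if $|t-j\ell|\le\ell/8$.

*Proof.* Let $n=1300m$ and $\beta=\pi/n$. For $i\in[r]$ let $\omega_i=2\pi/(2^i\ell)$, and write $\omega_i=2q\beta+\omega'$ with $q$ a nonnegative integer and $0\le\omega'<2\beta$.

Cycle $i$ is a walk on $\mathbb Z_n$ that advances by $q$ or $q+1$. Choose the two probabilities so that $\lambda_i=\mathbb E\exp(2\sqrt{-1}\,\beta\cdot\text{step})$ has argument $\omega_i$. This point lies on a chord of the unit circle, so
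$$|\lambda_i|=\frac{\cos\beta}{\cos(\beta-\omega')}\ge e^{-\omega'\tan\beta}\ge e^{-\omega_i\tan\beta}.$$
In particular $|\lambda_i-1|\le2\omega_i\le2\pi/\ell$.

A state of the chain is $(i,y,s)$, with position $y\in\mathbb Z_n$ and a flag $s\in\{0,1\}$. At each step, independently of the walk, a zero flag becomes one with probability $1/\ell$, and then stays one. Define
$$f(i,y,s)=s\Big(\cos(2\beta y)-1+\frac1{2r}\Big),\qquad R=\frac12+\frac\ell{4\pi}(Pf-f).$$
Since $|Pf-f|\le2\pi/\ell$, the rewards lie in $[0,1]$.

Entrance $j$ picks $i$ uniformly and sets $s=0$. It starts at a position $y_i$ such that $2\beta y_i$ is within $\beta$ of $-\omega_ij\ell$ modulo $2\pi$. The rewards telescope, which gives
$$F_j(t)=2\Delta\big(1-(1-1/\ell)^t\big)\Big[\frac12-\sum_i\big(1-|\lambda_i|^t\cos(2\beta y_i+\omega_it)\big)\Big].$$
The first claim is immediate.

Put $d=t-j\ell$. The sum in the bracket differs from $\sum_i(1-\cos\omega_id)$ by at most
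$$r\beta+H\tan\beta\sum_i\omega_i\le51\pi m/n\le1/8.$$
If $\ell/2\le|d|\le H$, then some $|\omega_id|$ lies in $[\pi/2,\pi]$, so the bracket is negative. If $|d|\le\ell/8$, then $\sum_i(1-\cos\omega_id)\le\pi^2/96<1/8$. The bracket is then at least $1/4$, and $1-(1-1/\ell)^t\ge1-e^{-7/8}>1/2$. ∎

*Proof of Theorem 2.* Add to the chain a hub $o$, gates $g_1,\dots,g_m$, and a set $\mathcal X$ made of all remaining states. For small $c$ we have $|\mathcal X|\ge S/2$. The added states have reward $1/2$, and episodes start at $o$. For $\theta\in\{1,2\}^{\mathcal X\times[m]}$ the transitions are as follows, with any further actions copying action 2.

- The hub moves to a uniform state of $\mathcal X$ with probability $p=m/(16H)$, and otherwise stays put.
- At $x\in\mathcal X$, action $a$ draws a uniform $j\in[m]$. It leads to $g_j$ if $a=\theta_{x,j}$, and to $o$ otherwise.
- At $g_j$, action 1 enters the chain through entrance $j$, and action 2 returns to $o$.

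The reward function does not depend on $\theta$.

Leaving the hub at step $h$ and entering through $g_j$ earns an expected $F_j(H-h-2)$ above the baseline $H/2$. Define
$$F^+_{j,h}=\max\{F_j(H-h-2),0\},\qquad W_j=\sum_{h\le H-2}F^+_{j,h},\qquad\Gamma=\frac pm\sum_jW_j.$$
Lemma 6 gives $\ell\Delta/32\le W_j\le\ell\Delta$. It also shows that for each $h$ at most one $j$ has $F^+_{j,h}>0$.

*The optimal value.* Consider the policy that plays $\theta_{x,j}$ for this $j$ and enters the chain only when doing so is profitable. It is away from the hub at step $h$ only if it left in the last two steps or has entered the chain. This has probability at most $2p+Hp/m\le1/8$. Hence $V_1^*(o)\ge H/2+7\Gamma/8$.

*The learner's value.* Draw $\theta$ uniformly and fix an episode. Let $Z$ consist of the string at the start of the episode and everything that happens during it, including the learner's coins and the drawn indices $j$.

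Only transitions out of $\mathcal X$ depend on $\theta$. Each reveals at most one bit, and their expected number is at most $Hp\le m$. By the chain rule, $Z$ has at most $M+m$ bits of information about $\theta$. Let $\mathcal I_{x,j}$ be its information about $\theta_{x,j}$. The coordinates of $\theta$ are independent, so $\sum_{x,j}\mathcal I_{x,j}\le M+m$.

By Pinsker's inequality, a guess of $\theta_{x,j}$ made from $Z$ and fresh coins is right with probability at most $\frac12+\sqrt{\mathcal I_{x,j}}$. The action that the learner would play on reaching $x$ at step $h+1$ is such a guess. The move out of the hub is independent of $\theta$ and of the past. Hence the learner is at $g_j$ at step $h+2$ with probability at most
$$\frac p{m|\mathcal X|}\sum_x\Big(\frac12+\sqrt{\mathcal I_{x,j}}\Big).$$
Multiply by $F^+_{j,h}$, sum over $j$ and $h$, and apply Cauchy–Schwarz. The learner's expected return exceeds $H/2$ by at most
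$$\frac\Gamma2+p\ell\Delta\sqrt{\frac{M+m}{m|\mathcal X|}}\le\Gamma\Big(\frac12+32\sqrt{2c+2/S}\Big)\le\frac{3\Gamma}4$$
for small $c$, since $S\ge1/c$.

On average over $\theta$, every episode therefore has regret at least $\Gamma/8\ge p\ell\Delta/256\ge cH/(m\ln m)$. Sum over the episodes and choose the worst $\theta$. ∎

### C.3 Proof of Theorem 3

**Lemma 7.** For $k\le K'$ we have $Q_{k,h}\ge R+PV_{k,h+1}$, and hence $V_k\ge V^*$.

*Proof.* The claim holds for $k=0$. By (3), $U\ge P\bar V_{h+1}$. By (3) and the monotonicity of $V_k$, we have $D\le P(\bar V_{h+1}-V_{k,h+1})$. So the second term in the minimum defining $Q_{k,h}$ is at least $R+PV_{k,h+1}$. The first term is too, by induction and monotonicity. ∎

The next lemma is the law of total variance for supersolutions, which Chen, Lu and Zhang (2026) also use.

**Lemma 8.** Let $f_h\in[0,H]$ with $f_{H+1}=0$, and suppose $f_h(x)\ge(Pf_{h+1})(x,\pi_h(x))$. Along an episode of $\pi$,
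$$\mathbb Ef_h(x_h)\le\nu f_1,\qquad\mathbb E\sum_h\mathrm{Var}_{P(\cdot|x_h,a_h)}(f_{h+1})\le2H\,\nu f_1.$$

*Proof.* The first bound is the supermartingale property. The expected sum of variances is at most $\mathbb E\sum_h[f_h^2-(Pf_{h+1})^2]\le2H\,\mathbb E\sum_h[f_h-Pf_{h+1}]$, which telescopes. ∎

*Proof of Theorem 3.* All sums run over episodes $k\le K'$ and the pairs visited in them. Let $\pi_k$ be the policy of episode $k$, and put
$$\delta_k=\nu(V_{k,1}-V_1^{\pi_k}),\qquad\bar\delta_k=\nu(\bar V_1-V_1^{\pi_k})\ge\delta_k,\qquad\Sigma=\mathbb E\sum_k\delta_k.$$
The regret is at most $\Sigma+1$. By Lemma 7, Lemma 8 applies to $\bar V$, to $\bar V-V^{\pi_k}$ and to $V_k-V^{\pi_k}$. Write $d=P(\bar V_{h+1}-V_{k,h+1})$. Telescoping $Q_{k,h}-R-PV_{k,h+1}$ along each episode gives
$$\Sigma\le1+\mathbb E\sum_{k,h}(U-P\bar V_{h+1})+\mathbb E\sum_{k,h}(d-D).\tag{5}$$

*Pooled terms.* Let $n$ be the pooled count at the start of the episode. By (3),
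$$U-P\bar V_{h+1}\le\min\Big\{H,\ \frac{24\lambda}H\mathrm{Var}(\bar V_{h+1})+\frac{CHL}{\lambda n}\Big\}.$$
For each pair and epoch, at most $2H$ visits have $n<H$. Any other visit has index at most $2n$, so these visits satisfy $\sum1/n\le CL$. There are at most $CL$ epochs. By Lemma 8, the first sum in (5) has expectation at most
$$48\lambda HK+CH^2SAL+CHSAL^3/\lambda\le C\big(\sqrt{HSATL^3}+H^2SAL^3\big).$$

*Local terms.* Fix a pair, a step and an epoch. Suppose there are $n$ visits, falling in stages $J_1,\dots,J_s$. Each completed stage multiplies one plus the number of visits by at least $1+1/(24H)$, so $s\le CHL$.

For $t\le s-2$, the estimate $D\ge0$ from $J_t$ is used $|J_{t+1}|\ge|J_t|$ times. By (3), these uses sum to at least $\sum_{J_t}d_i-2\,\mathrm{wid}_{\lambda'}(J_t)$. The last two stages contain at most $n/(12H)+2$ visits, each with $d_i\le P(\bar V_{h+1}-V^*_{h+1})$. Therefore
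$$\sum(d-D)\le\frac n{12H}P(\bar V_{h+1}-V^*_{h+1})+\frac{24\lambda'}H\sum_i\sigma_i^2+CH^2L^2.$$

Now sum over pairs, steps and epochs, and apply Lemma 8 in each episode. The terms $P(\bar V_{h+1}-V^*_{h+1})$ of episode $k$ have conditional expected sum at most $H\bar\delta_k$. Writing $\bar V-V_k=(\bar V-V^{\pi_k})-(V_k-V^{\pi_k})$, the variances have conditional expected sum at most $8H\bar\delta_k$. So the second sum in (5) has expectation at most
$$\tfrac16\,\mathbb E\sum_k\bar\delta_k+CH^3SAL^3.$$

*Closing the recursion.* We follow Azar et al. (2017) in using monotonicity to bound a value error by earlier regret. The epoch containing $k$ starts no earlier than $\lceil k/2\rceil$, and $\bar V$ equals the value function of its first episode. Hence $\bar V\le V_{\lceil k/2\rceil}$, and $\bar\delta_k\le\delta_{\lceil k/2\rceil}+\delta_k$. It follows that $\mathbb E\sum\bar\delta_k\le3\Sigma$. Substituting in (5) gives
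$$\Sigma\le\Sigma/2+C\big(\sqrt{HSATL^3}+H^3SAL^3\big).$$

The $O(SAH)$ stored numbers are polynomially bounded multiples of $1/T^2$. This gives the memory bound. ∎

### C.4 Proof of Theorem 4

We return to the parameters of Section 3. Choose $\epsilon=CL\ell$ and a sufficiently large polynomial $n$ in $S,A,H,L$. We require that $\epsilon\ge\mathbb E\zeta+2$ and that Theorem 1 bound the regret of $n$ episodes by $n\epsilon$. Put $q=\lfloor\log_2S\rfloor+1$.

**Jobs.** A job for $x$ uses only episodes that start at $x$. It runs BLUR independently $CL$ times, for $n$ episodes each. Call its total length $n'$. In each run it accumulates the mean return $\hat v_x$ and the vector $\hat\rho_x=\rho^{\hat\mu}$ of the empirical occupancy $\hat\mu$. This can be done online because $\rho^\mu$ is linear in $\mu$. The job keeps the run with the largest $\hat v_x$.

Let $\bar\mu$ be the average of the conditional occupancies of the episodes of a run. By Markov's inequality, each run has $V_1^*(x)-v(\bar\mu)\le2\epsilon$ with probability at least $1/2$. Together with Azuma's inequality, this shows that except with probability $T^{-2}$ the kept run satisfies
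$$|\hat v_x-v(\bar\mu)|\le1,\qquad\|\hat\rho_x-\rho^{\bar\mu}\|_1\le1/H,\qquad V_1^*(x)-v(\bar\mu)\le3\epsilon.\tag{6}$$

**Merging.** For a group $\mathcal G$ of initial states, store only $w=\sum_{x\in\mathcal G}\hat\rho_x$. Let $\mathrm{loss}_x\ge0$ be the expected regret of an ordinary episode of $\pi^w$ from $x$.

Let $V$ and $G$ be the value and advantage functions of $\pi^w$, indexed by the clock. By (1), $\langle w,\Psi G\rangle=0$. Lemma 4 is linear in $\mu$, so it applies to each $\bar\mu$. Summing it over the group, and using (6) and $|\Psi G|\le H$, gives
$$\sum_{x\in\mathcal G}\mathrm{loss}_x\le4\epsilon|\mathcal G|.\tag{7}$$

**The learner.** Each state has a level, initially one, and is initially *waiting*. When a job for $x$ finishes, $x$ stops waiting and joins its level as a singleton group. Two groups of equal size in a level are merged by adding their vectors, as in the logarithmic method of Bentley and Saxe (1980).

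A state that is not waiting follows the policy of its group at its current level. Its returns are averaged in batches of $CH^2L$ episodes, and the batch is restarted whenever the group changes. If a batch average falls below $\hat v_x-8q\epsilon-2$, the state is *rejected*: it moves up one level and waits again. The group it leaves is not altered.

Jobs run one at a time, in *attempts*. An attempt picks a uniform state from the waiting set $\mathcal W$ and starts its job. It ends when $\mathcal W$ changes, or after $Sn'$ episodes have started in $\mathcal W$. An unfinished job is discarded. The other waiting states act arbitrarily.

**Analysis.** Except with probability $C/T$, all finished jobs satisfy (6) and all batch averages are accurate to within one. The exceptional event contributes at most $C$ to the regret, and the learner acts arbitrarily if it would exceed its memory.

Outside that event, rejection implies $\mathrm{loss}_x>8q\epsilon$. By (7), at most $|\mathcal G|/(2q)$ states are rejected from any group. A state belongs to at most $q$ successive groups in one level. So at most half of the states placed in a level ever move up. There are thus at most $q$ levels and $2S$ finished jobs. At any time at most $q^2$ groups are stored, which takes $\tilde O(SAm)$ bits.

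In a completed batch that is not rejected, $\mathrm{loss}_x\le8q\epsilon+3\epsilon+4\le CL^2H/m$. At most $2Sq$ batches are rejected or left unfinished.

It remains to count the episodes that start in waiting states. The set $\mathcal W$ changes at most $4S$ times. Consider an attempt at whose start at least $Sn'$ future episodes begin in $\mathcal W$. Among the next $Sn'$ of them, some state occurs $n'$ times. Since the sequence is fixed in advance, the attempt picks that state with probability at least $1/S$. In that case it ends with a change of $\mathcal W$. Every other attempt either ends with such a change or is the last one.

The expected number of attempts is therefore $O(S^2)$, and each contains at most $Sn'$ waiting episodes. Their total regret is $O(HS^3n')$, which completes the proof. ∎
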